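# Is Completeness Enough? Penalized Inference without Restrictions on Ill-Posedness

Claude

*Autonomous unpublished manuscript*

Confidence intervals in ill-posed instrumental models are usually justified by conditions that tie the structural function, or the tuning parameter, to the spectrum of an unknown operator. We remove these conditions for the Tikhonov estimator with a regularization parameter of order $1/n$. Suppose that the model is complete and overidentified, that the structural function is smooth relative to the covariance of the regressor, and that moment and compactness conditions hold. Overidentification can always be arranged by adding a coin flip to the instruments. Then, for each fixed distribution of the regressor and the instrument, the conventional $t$-statistic for the true value of every continuous linear functional is asymptotically standard normal, however ill-posed the model is. The estimator itself need not be asymptotically normal. In the nonparametric IV regression with a periodic Sobolev penalty, bounded errors, and a density bounded above and below, a multiplier bootstrap also gives uniform bands, valid after an arbitrarily small widening. We prove a converse: in infinite-dimensional identified models, coverage uniformly over functionals can fail without completeness, without overidentification, or with a larger order of regularization. With Gaussian errors and equally smooth regressor and instrument, the intervals have the optimal order of length.

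## 1 Introduction

In the functional linear and nonparametric IV regressions, the parameter of interest solves

$$K\varphi=r,$$

where $K$ is a compact operator and both $K$ and $r$ have to be estimated. The standard estimator is the Tikhonov solution $\hat\varphi=(\alpha_nI+\hat K^*\hat K)^{-1}\hat K^*\hat r$.

Babii and Florens (2017) asked whether this estimator needs completeness. For consistency it does not: without identification, $\hat\varphi$ converges to the solution of minimal norm. For inference they found two regimes. Functionals orthogonal to the null space of $K$ are asymptotically normal under source conditions, which restrict $\varphi$ and the functional relative to the singular values of $K$. Functionals in the null space behave like degenerate U-statistics when $n\alpha_n\to\infty$. This leaves open what completeness itself contributes to inference.

Other work on Wald-type inference also restricts the operator quantitatively. Limit theory and confidence sets for Tikhonov estimators rely on source conditions (Carrasco, Florens, and Renault, 2007; Florens and Van Bellegem, 2015; Babii, 2020). So does debiased inference on root-$n$ estimable functionals (Bennett et al., 2023; Shen et al., 2026; Tan and Syrgkanis, 2026). Sieve inference needs a dimension large enough to remove the bias and small enough for the degree of ill-posedness (Chen and Pouzo, 2015; Chen and Christensen, 2018). Chen, Christensen, and Kankanala (2025) select this dimension from the data when ill-posedness is polynomial or exponential. Test inversion avoids such conditions, but it uses a known bound on the parameter (Santos, 2012) or tests a fully specified function (Seo, 2026).

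We show that at $\alpha_n\asymp1/n$, completeness can replace these quantitative conditions. In a complete, overidentified model, the conventional interval has exact asymptotic coverage for every continuous linear functional (Theorem 3). Besides moment and compactness conditions, we assume only a smoothness condition on $\varphi$ that does not involve the instrument. Theorem 4 is a converse, and it shows that identification cannot replace completeness. Theorem 5 gives conditions under which the length is optimal. Theorem 6 gives uniform bands in the nonparametric model. We know of no earlier result on exact Wald coverage of the true value that leaves both the singular values and the functional unrestricted.

The reason is the degenerate U-statistic of Babii and Florens. It is present in complete models too, where it comes from directions that are identified but too weak to be estimated. At $\alpha_n\asymp1/n$ it is as large as the worst-case regularization bias over a smoothness ball. Completeness forces the normalized weak direction to converge weakly to zero. That direction therefore becomes orthogonal to the structural function, so the actual bias is negligible. It also becomes uncorrelated with the error, so the U-statistic is conditionally Gaussian. The conventional standard error estimates the resulting conditional standard deviation.

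Parts of this mechanism have precedents. In finite dimensions, the $t$-statistic with known error variance remains normal under weak instruments if the regressor is exogenous (Staiger and Stock, 1997), and unidentified coefficients have random limits (Phillips, 1989). With a known operator, undersmoothing priors give conservative credible sets (Knapik, van der Vaart, and van Zanten, 2011). Our lower bound is the two-point argument of Donoho (1994).

Our asymptotics hold the distribution of the regressor and the instrument fixed, and we obtain no rate for the coverage error. For estimation under drifting operators, see Han, Lane, and Sokullu (2026).

## 2 Consistency and a uniform expansion

Let $\mathcal E$ and $\mathcal F$ be separable real Hilbert spaces. We observe $n$ i.i.d. copies of $(Y,Z,W)\in\mathbf R\times\mathcal E\times\mathcal F$ with

$$Y=\langle Z,\varphi\rangle+U,\qquad \mathbb E[UW]=0 .$$

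Write $Z_\phi=\langle Z,\phi\rangle$ and $W_\psi=\langle W,\psi\rangle$. Let $\|\cdot\|_p$ be the $L_p$ norm of a random variable, $\mathbb E_n$ the sample mean, and $\mathbb G_n=\sqrt n(\mathbb E_n-\mathbb E)$. The $L_2$ closures of $\{Z_\phi\}$ and $\{W_\psi\}$ are $\mathcal L_Z$ and $\mathcal L_W$. We use $c$ and $C$ for positive constants.

We have $K\phi=\mathbb E[Z_\phi W]$ and $r=\mathbb E[YW]$, with sample analogues $\hat K$ and $\hat r$. The estimator is

$$\hat\varphi=(\alpha I+\hat K^*\hat K)^{-1}\hat K^*\hat r,\qquad\alpha=\alpha_n\to0 .$$

**Example 1.** *Functional linear IV regression. Here $Z$ and $W$ are random curves, and $\hat\varphi$ is the estimator studied by Babii and Florens (2017).*

**Example 2.** *Nonparametric IV regression. Let $Y=\varphi(X)+U$ with $\mathbb E[U|V]=0$. Take reproducing kernel Hilbert spaces with kernels $k_1,k_2$, and put $Z=k_1(X,\cdot)$ and $W=k_2(V,\cdot)$. Then $Z_\phi=\phi(X)$, point evaluations are continuous, and $\hat\varphi$ is the kernel estimator of Zhang et al. (2023).*

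**Assumption 1.** *$\mathrm{Var}(U|Z,W)\ge c$, the norms $\|Z_\phi\|_2$ and $\|W_\psi\|_2$ are positive for nonzero $\phi$ and $\psi$, and one of the following holds.*

*(a) $(Z,W)$ takes values in a compact set and $\mathbb E[U^4|Z,W]\le C$.*

*(b) $\mathbb E[U^8+\|Z\|^2+\|W\|^2]<\infty$, and $\|f\|_8\le C\|f\|_2$ for all $f\in\mathcal L_Z\cup\mathcal L_W$.*

Case (a) is meant for Example 2. Case (b) is meant for Example 1 and includes Gaussian processes.

Let $P$ and $Q$ be the orthogonal projections on the null spaces $\mathcal N(K)$ and $\mathcal N(K^*)$. The best approximation is $\varphi_1=(I-P)\varphi$. Replacing $\varphi$ by $\varphi_1$ and $U$ by $Y-Z_{\varphi_1}$ preserves the data and Assumption 1, so we define $U$ in this way. Put $W^0=QW$. This part of the instrument is orthogonal to the regressor, since $\mathbb E[Z_\phi W^0]=QK\phi=0$.

**Assumption 2** (overidentification). *$\mathbb E[Z_\phi^2\|W^0\|^2]\ge c\,\mathbb EZ_\phi^2$ for all $\phi$.*

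For centered Gaussian data, this says just that $W^0\neq0$. In any model it can be enforced by replacing $W$ with $(W,\eta)\in\mathcal F\times\mathbf R$, where $\eta$ is an independent random sign.

We first describe the estimator at the order $1/n$. Let $(G,g)$ be the Gaussian limit of $(\sqrt n(\hat K-K),\mathbb G_n(UW))$, and put $G_0=QGP$.

**Theorem 1.** *Suppose that Assumption 1 holds and $n\alpha_n\to\tau\in(0,\infty)$. Then, in the norm topology of $\mathcal E$,*

$$\hat\varphi\xrightarrow{d}\varphi_1+(\tau I+G_0^*G_0)^{-1}G_0^*g .$$

*The second term vanishes if $K$ is injective or $W^0=0$. It is almost surely nonzero if $K$ is not injective and Assumption 2 holds.*

For a functional $\mu\neq0$, define

$$a=(\alpha I+K^*K)^{-1}\mu,\qquad b=Ka,\qquad s^2=s_n^2(\mu)=\mathbb EW_b^2+n^{-1}\mathbb EZ_a^2 .$$

Let $\varphi_\alpha=(\alpha I+K^*K)^{-1}K^*r$ and $e=r-K\varphi_\alpha$.

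**Theorem 2.** *Suppose that Assumption 1 holds. Suppose also that either $n\alpha_n\to\infty$, or $K$ is injective and $\liminf n\alpha_n>0$. Then $\|\hat\varphi-\varphi_1\|\xrightarrow{p}0$, and for every sequence $\mu=\mu_n\ne0$,*

$$\sqrt n\langle\hat\varphi-\varphi_\alpha,\mu\rangle=\mathbb G_n(UW_b+Z_aW_e)+\frac1{\sqrt n}\big\langle\mathbb G_n(Z_aW^0),\mathbb G_n(UW^0)\big\rangle+o_p(s).\tag{1}$$

No source condition is used. For $\mu\in\mathcal N(K)$ we have $a=\mu/\alpha$ and $b=0$. If also $n\|e\|^2\to0$, only the quadratic term remains, and it is the statistic found by Babii and Florens. Expansion (1) covers both of their regimes and the cases in between.

## 3 Inference for functional linear regression

### 3.1 Inference for linear functionals

Put $\hat b=\hat K(\alpha I+\hat K^*\hat K)^{-1}\mu$, so that $\langle\hat\varphi,\mu\rangle=n^{-1}\sum_i\langle W_i,\hat b\rangle Y_i$. The conventional heteroskedasticity-robust standard error is given by

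$$\widehat{\mathrm{se}}^{\,2}(\mu)=\frac1{n^2}\sum_{i=1}^n\hat U_i^2\langle W_i,\hat b\rangle^2,\qquad\hat U_i=Y_i-\langle Z_i,\hat\varphi\rangle .$$

The conventional interval is $C_n(\mu)=\langle\hat\varphi,\mu\rangle\pm z_{1-\gamma/2}\,\widehat{\mathrm{se}}(\mu)$, where $z_{1-\gamma/2}$ is the normal quantile.

**Assumption 3** (completeness). *If $h\in\mathcal L_Z$ and $\mathbb E[hW]=0$, then $h=0$.*

In Example 2, when both kernel spaces are dense in $L_2$, this is the usual $L_2$ completeness. It implies that $K$ is injective. The converse is false, because injectivity concerns only those $h$ of the form $Z_\phi$.

**Assumption 4.** *(i) $\varphi=\mathbb E[\theta Z]$ for some $\theta\in\mathcal L_Z$. (ii) The operator $K_U:h\mapsto\mathbb E[Uh|W]$ from $\mathcal L_Z$ to $L_2$ is compact.*

Part (i) says that $\varphi$ is in the range of $(\mathbb E[Z\otimes Z])^{1/2}$. It involves neither the instrument nor a known bound. Part (ii) holds for centered Gaussian data, where $K_Uh=\mathbb E[Uh]$, and in the model of Section 4. It can fail when regressors and instruments share continuous components.

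We allow the outcome equation to vary with $n$. A *local sequence* of models has structural functions $\mathbb E[\theta_nZ]$ and errors $U+\delta_n(Z,W)$. Here $\theta_n\to\theta$ in $L_2$, $\mathbb E[\delta_nW]=0$, and $\delta_n\to0$ in $L_\infty$ in case (a) or in $L_8$ in case (b). We keep writing $\varphi$ and $U$ for the $n$-th model.

**Theorem 3.** *Suppose that Assumptions 1–4 hold and $\alpha_n\asymp1/n$. Let $\mu_n\neq0$ be any sequence. In case (a), suppose that it stays in a compact set not containing zero. Then, along every local sequence,*

$$\frac{\langle\hat\varphi-\varphi,\mu_n\rangle}{\widehat{\mathrm{se}}(\mu_n)}\xrightarrow{d}N(0,1).$$

*The ratio $\sqrt n\,\widehat{\mathrm{se}}(\mu_n)/s_n(\mu_n)$ is bounded and bounded away from zero in probability. For fixed $\mu$ we have $\widehat{\mathrm{se}}(\mu)\xrightarrow{p}0$, and $\widehat{\mathrm{se}}(\mu)=O_p(n^{-1/2})$ if $\mu\in\mathcal R(K^*)$.*

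In case (b), coverage thus tends to $1-\gamma$ uniformly over all functionals and over compact sets of $\theta$.

### 3.2 Necessity

**Theorem 4.** *Suppose that Assumption 1 holds, $\mathcal E$ is infinite-dimensional, $K$ is injective, and $\liminf n\alpha_n>0$. Suppose that Assumption 3 fails, or $W^0=0$, or $n\alpha_n$ is unbounded. Then, keeping the distribution of $(U,Z,W)$ fixed, for every $\epsilon>0$ there is a $\varphi$ satisfying Assumption 4(i) such that*

$$\liminf_{n\to\infty}\ \inf_{\mu\ne0}\ \Pr\big(\langle\varphi,\mu\rangle\in C_n(\mu)\big)\le\epsilon .$$

Identified models that are not complete are easy to construct. Take a unit vector $h\in\mathcal L_Z$ that is not of the form $Z_\phi$, and put $W=Z-h\,\mathbb E[hZ]$. For $f\in\mathcal L_Z$, we then have $\mathbb E[fW]=0$ exactly when $f$ is a multiple of $h$.

For Gaussian data, Theorems 3 and 4 combine into an equivalence.

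**Corollary 1.** *Let $(U,Z,W)$ be centered Gaussian and satisfy Assumption 1. Let $\mathcal E$ be infinite-dimensional, $K$ injective, and $\liminf n\alpha_n>0$. The following are equivalent.*

1. *For every $\varphi$ satisfying Assumption 4(i), the coverage of $C_n(\mu)$ tends to $1-\gamma$ uniformly in $\mu\neq0$.*
2. *The model is complete, $W^0\ne0$, and $n\alpha_n$ is bounded.*

### 3.3 Length of the intervals

One might suspect that coverage is obtained by making the intervals too long. This is not so when the regressor and the instrument are equally smooth. Let $(\lambda_j,\phi_j,\psi_j)$ be the singular system of $K$. Suppose that for some $\sigma_j>0$, uniformly in $\phi$ and $\psi$,

$$\mathbb EZ_\phi^2\asymp\sum_j\sigma_j^2\langle\phi,\phi_j\rangle^2,\qquad \mathbb EW_\psi^2\asymp\sum_j\sigma_j^2\langle\psi,\psi_j\rangle^2+\mathbb EW_{Q\psi}^2 .\tag{2}$$

The singular values may still decay arbitrarily fast and irregularly. Put

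$$\omega_n^2(\mu)=\sum_j\frac{\sigma_j^2\langle\mu,\phi_j\rangle^2}{1+n\lambda_j^2}.$$

**Theorem 5.** *Suppose that (2) and the conditions of Theorem 3 hold.*

*(i) The length of $C_n(\mu_n)$ is of exact order $\omega_n(\mu_n)$ in probability.*

*(ii) Suppose also that $U$ is normal given $(Z,W)$, and that either case (b) holds or the model is that of Section 4. No sequence of intervals with asymptotic coverage at least $1-\gamma>1/2$ along every local sequence has length $o_p(\omega_n(\mu_n))$.*

## 4 Inference for the NPIV model

Consider Example 2 with $X\in[0,1)^p$ and $V\in[0,1)^q$. Let $k_1$ and $k_2$ be the kernels of the periodic Sobolev spaces $H^t$ and $H^{t'}$, where $t>p/2$ and $t'>q/2$. We append independent random signs $\eta_i$ to the instrument. Then $\hat\varphi$ minimizes

$$\frac1{n^2}\sum_{i,j}(Y_i-\phi(X_i))\{k_2(V_i,V_j)+\eta_i\eta_j\}(Y_j-\phi(X_j))+\alpha_n\|\phi\|_{H^t}^2 .$$

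The signs may be omitted if some nonzero $\psi\in H^{t'}$ has $\mathbb E[\psi(V)|X]=0$.

**Assumption 5.** *(i) The density of $(X,V)$ is bounded and bounded away from zero. (ii) $U$ is bounded and $\mathrm{Var}(U|X,V)\ge c$. (iii) $\varphi$ belongs to the periodic space $H^{2t}$. (iv) If $h\in L_2$ and $\mathbb E[h(X)|V]=0$, then $h=0$.*

The density need not be smooth. To construct a band, fix an integer $M$ and draw independent random signs $\varepsilon_i^l$ for $l=1,\dots,M$. Let $\hat\varphi^l$ be the same estimator computed with the outcomes $\varepsilon_i^l\hat U_i$. Let $D_{(m)}$ be the $m$-th smallest of $\|\hat\varphi^1\|_\infty,\dots,\|\hat\varphi^M\|_\infty$. Write $\mu_x=k_1(x,\cdot)$.

**Theorem 6.** *Suppose that Assumption 5 holds and $\alpha_n\asymp1/n$.*

*(i) $\Pr(\varphi(x)\in C_n(\mu_x))\to1-\gamma$ uniformly in $x$.*

*(ii) For every $1\le m\le M$ and $\delta\in(0,1)$,*

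$$\limsup_{n}\Pr\big(\|\hat\varphi-\varphi\|_\infty\le(1-\delta)D_{(m)}\big)\le\frac m{M+1}\le\liminf_n\Pr\big(\|\hat\varphi-\varphi\|_\infty\le(1+\delta)D_{(m)}\big).$$

*Moreover, $D_{(m)}\xrightarrow{p}0$ and $D_{(m)}=O_p\big(\sqrt{\log n/n}\,\sup_xs_n(\mu_x)\big)$.*

**Example 3.** *Let $p=q=1$, $t=t'$, and $X=V+v$ modulo one. Let $V$ be uniform, and let $v$ be independent of $V$ and symmetric, with nonzero Fourier coefficients $\rho_j$. Then (2) holds, and*

$$\omega_n^2(\mu_x)\asymp\sum_{j\ge0}\{(1+j)^{4t}+n\rho_j^2\}^{-1}.$$

*Under Assumption 5, the single choice $\alpha_n=1/n$ gives intervals of length $n^{-(2t-1/2)/(4t+2\nu)}$ if $\rho_j\asymp j^{-\nu}$, and of length $(\log n)^{1/2-2t}$ if $\rho_j=e^{-j}$.*

*In the second case, the linear term in (1) contributes a standard deviation of order only $(\log n)^{-2t}$ to $\hat\varphi(x)$. If $\varphi$ has cosine coefficients $j^{-2t-3/4}$, the bias at $x=0$ has the larger order $(\log n)^{1/4-2t}$, and $\varphi$ is not in the range of any positive power of $K^*K$. First-order theory would predict zero coverage. But the quadratic term dominates both. The normalized estimator converges to a product of two independent normal variables, and the coverage tends to $1-\gamma$.*

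## 5 Conclusion

Completeness is not needed for consistency, but it has a precise role in inference. Under our conditions, it makes the directions that the sample cannot resolve asymptotically exogenous and orthogonal to the structural function. At $\alpha_n\asymp1/n$ this validates conventional intervals at every degree of ill-posedness. We have not treated the range $n\alpha_n\to0$, and the intervals do not adapt to smoothness beyond Assumption 4(i).

## Appendix A: Proofs

Put $H=\alpha I+K^*K$, $\hat H=\alpha I+\hat K^*\hat K$, $\Delta=\hat K-K$, and $\hat a=\hat H^{-1}\mu$. Let $\Lambda=1+|U|+\|Z\|+\|W\|$ and

$$\beta_n=W_b/s,\qquad h_n=Z_a/(\sqrt n\,s),\qquad\xi_n=\mathbb G_n(h_nW^0).$$

Thus $\|\beta_n\|_2^2+\|h_n\|_2^2=1$.

By the spectral theorem, the following operators have norm at most one and converge strongly as $\alpha\to0$:

$$\sqrt\alpha H^{-1/2}\to P,\qquad I-KH^{-1}K^*\to Q,\qquad\sqrt\alpha KH^{-1}\to0,\qquad\sqrt\alpha H^{-1}K^*\to0.\tag{A.1}$$

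Hence $\varphi_\alpha-\varphi_1=-\alpha H^{-1}\varphi_1\to0$ and $\|e\|=\alpha\|KH^{-1}\varphi_1\|=o(\sqrt\alpha)$. Strong convergence is uniform on compact sets. These facts, and the proofs of Lemma 1 and Theorem 2, therefore hold along local sequences too.

Let $T$ be $Z$ or $W$, and let $A_n\to0$ strongly. Uniformly over $f\in\mathcal L_Z\cup\mathcal L_W$ with $\|f\|_2\le1$,

$$\mathbb E\Lambda^4+\mathbb E[\Lambda^2f^2]\le C,\qquad\mathbb E\big[(\Lambda^2+f^2)\|A_nT\|^2\big]\to0.\tag{A.2}$$

In case (a), this holds because $A_n\to0$ uniformly on the support of $T$. In case (b), Minkowski's inequality applied to the coordinates of $Z$ and $W$ gives $\mathbb E\Lambda^8\le C$. Then (A.2) follows from Cauchy–Schwarz and dominated convergence.

By second moments, $\|\Delta\|=O_p(n^{-1/2})$ and, for $f\in\{\beta_n,h_n\}$,

$$\|\mathbb G_n(fT)\|=O_p(1),\qquad\|A_n\mathbb G_n(fT)\|=o_p(1).\tag{A.3}$$

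**Lemma 1.** *Under the conditions of Theorem 2, $\|H^{1/2}(\hat a-a)\|=O_p(s)$ and $\|(\hat b-b)/s-\xi_n\|=o_p(1)$.*

*Proof.* Under either condition of Theorem 2, $A_n=(nH)^{-1/2}\to0$ strongly. Bounding the operator norm by the Hilbert–Schmidt norm gives

$$\mathbb E\|\Delta H^{-1/2}\|^2\le\mathbb E\big[\|W\|^2\|A_nZ\|^2\big]\to0 .$$

Put $L=KH^{-1/2}$, which has norm at most one, and $\hat L=\hat KH^{-1/2}$. In operator norm,

$$\hat L=L+o_p(1),\qquad\Gamma:=H^{-1/2}\hat HH^{-1/2}=I+\hat L^*\hat L-L^*L=I+o_p(1).$$

We have $\hat H(\hat a-a)=(H-\hat H)a=-\hat K^*\Delta a-\Delta^*b$. By (A.3),

$$H^{1/2}(\hat a-a)/s=-\Gamma^{-1}\{\hat L^*\mathbb G_n(h_nW)+A_n\mathbb G_n(\beta_nZ)\}=-L^*\mathbb G_n(h_nW)+o_p(1).$$

This gives the first claim. Since $\hat b-b=\Delta a+\hat LH^{1/2}(\hat a-a)$,

$$(\hat b-b)/s=(I-LL^*)\mathbb G_n(h_nW)+o_p(1).$$

By (A.1) and (A.3), we may replace $I-LL^*$ by $Q$. □

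*Proof of Theorem 1.* By Skorokhod's representation, we may assume that $G_n=\sqrt n\Delta\to G$ in Hilbert–Schmidt norm and $g_n=\mathbb G_n(UW)\to g$ almost surely. The difference $d_n=\hat\varphi-\varphi_1$ minimizes

$$J_n(d)=\|g_n-G_nd-\sqrt nKd\|^2+n\alpha\|\varphi_1+d\|^2 .$$

On $\mathcal N(K)$, define $J(d)=\|Q(g-Gd)\|^2+\tau\|\varphi_1+d\|^2$. Its unique minimizer is $d^*=(\tau I+G_0^*G_0)^{-1}G_0^*g$.

For $v\in\mathcal E$,

$$J_n(d^*+v/\sqrt n)\to\|g-Gd^*-Kv\|^2+\tau\|\varphi_1+d^*\|^2 .$$

Taking the infimum over $v$ gives $\limsup J_n(d_n)\le J(d^*)$. Hence $d_n$ and $\sqrt nKd_n$ are bounded, and every weak cluster point $d$ of $d_n$ lies in $\mathcal N(K)$. Also,

$$J_n(d_n)\ge\|Q(g_n-G_nd_n)\|^2+n\alpha\|\varphi_1+d_n\|^2 .$$

Along a subsequence converging weakly to $d$, the first term tends to $\|Q(g-Gd)\|^2$, because $G$ is compact. Weak lower semicontinuity of the norm now gives $d=d^*$ and $\|\varphi_1+d_n\|\to\|\varphi_1+d^*\|$. So $d_n\to d^*$ in norm.

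For the last claim, take a nonzero $\phi\in\mathcal N(K)$. By Assumption 2, the Gaussian vector $G_0\phi$ is almost surely nonzero. The part of $g$ generated by $(U-\mathbb E[U|Z,W])W$ has an injective covariance. It is independent of $G$ and of the rest of $g$. Thus $\langle G_0\phi,g\rangle\ne0$, and so $d^*\ne0$, almost surely. □

*Proof of Theorem 2.* Put $U_\alpha=Y-Z_{\varphi_\alpha}$ and $u_n=\mathbb G_n(U_\alpha W)=O_p(1)$. Since $\alpha\varphi_\alpha=K^*e$,

$$\hat H(\hat\varphi-\varphi_\alpha)=n^{-1/2}\hat K^*u_n+\Delta^*e.\tag{A.4}$$

Moreover, $\|H^{-1/2}\Delta^*e\|\le\alpha^{-1/2}\|\Delta\|\|e\|=o_p(n^{-1/2})$. With the notation of Lemma 1,

$$\hat\varphi-\varphi_\alpha=H^{-1/2}\Gamma^{-1}\{n^{-1/2}\hat L^*u_n+o_p(n^{-1/2})\}=(n\alpha)^{-1/2}\{\sqrt\alpha H^{-1}K^*u_n+o_p(1)\}.$$

This is $o_p(1)$ by (A.1), (A.2), and $|U_\alpha|\le C\Lambda$. Consistency follows.

By (A.4),

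$$\sqrt n\langle\hat\varphi-\varphi_\alpha,\mu\rangle=\langle\hat b,u_n\rangle+\sqrt n\langle\hat a,\Delta^*e\rangle .$$

Lemma 1 shows that the first term is $\mathbb G_n(U_\alpha W_b)+s\langle\xi_n,u_n\rangle+o_p(s)$. Together with the bound on $H^{-1/2}\Delta^*e$, it shows that the second is $\mathbb G_n(Z_aW_e)+o_p(s)$. Finally, replacing $U_\alpha$ by $U$ costs at most

$$s\|\varphi_\alpha-\varphi_1\|\{\|\mathbb G_n(\beta_nZ)\|+\sqrt n\|\Delta\|\|\xi_n\|\}=o_p(s).\qquad\square$$

*Proof of Theorem 3.* It suffices to prove the claims along a further subsequence of any subsequence.

**Step 1: $h_n\to0$ weakly in $L_2$.** The vector $y_n=\mathbb E[h_nW]=b/(\sqrt ns)$ satisfies $\|W_{y_n}\|_2\le n^{-1/2}$. Let $h$ be a weak cluster point of the bounded sequence $h_n$, and put $y=\mathbb E[hW]$. Then $W_y=0$, so $y=0$. By completeness, $h=0$.

**Step 2: the numerator.** Put $\zeta_n=\mathbb G_n(U\beta_n)$ and $g_n^0=\mathbb G_n(UW^0)$. We have $\langle\varphi_\alpha-\varphi,\mu\rangle=-\alpha\langle a,\varphi\rangle=-\alpha\,\mathbb E[\theta_nZ_a]$. So Theorem 2 gives

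$$\frac{\sqrt n}s\langle\hat\varphi-\varphi,\mu\rangle=\zeta_n+\langle\xi_n,g_n^0\rangle+\sqrt n\langle\mathbb G_n(h_nW),e\rangle-n\alpha\,\mathbb E[\theta_nh_n]+o_p(1).\tag{A.5}$$

The third term is $o_p(\sqrt{n\alpha})=o_p(1)$. The fourth tends to zero by Step 1.

**Step 3: fourth moments.** We claim that

$$\mathbb E[\Lambda^4(\beta_n^4+h_n^4)]=o(n).\tag{A.6}$$

In case (b), the left side is bounded. In case (a), it is at most $C(\|b\|^2+\|a\|^2/n)/s^2$. By (A.1) and injectivity, $\|b\|^2=o(n)$ and $\|\alpha a\|\to0$, uniformly over compact sets of $\mu$. Also,

$$\|\mu\|=\|\alpha a+\mathbb E[W_bZ]\|\le o(1)+Cs,$$

so $s$ is bounded away from zero. This proves (A.6).

**Step 4: the standard error.** We have $|\hat U-U|\le\Lambda\|\hat\varphi-\varphi\|$. By consistency, Lemma 1, and (A.2),

$$\mathbb E_n\big\{\hat UW_{\hat b}/s-U(\beta_n+W_{\xi_n})\big\}^2\le o_p(1)\,\mathbb E_n[\Lambda^2\beta_n^2+\Lambda^4]=o_p(1).$$

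By (A.6) and $\mathbb E[U^4\|W\|^4]\le C$, the sample means of $U^2\beta_n^2$, $U^2\beta_nW$, and $U^2W\otimes W$ are within $o_p(1)$ of their expectations in norm. Therefore

$$n\,\widehat{\mathrm{se}}^{\,2}/s^2=v_n(\xi_n)+o_p(1),\qquad v_n(x)=\mathbb E[U^2(\beta_n+W_x)^2].$$

**Step 5: the limit.** The vectors $(U\beta_n,UW^0,h_nW^0)$ are centered, with bounded second moments and fourth moments $o(n)$. By (A.2), their projections on the tail of a fixed orthonormal basis are uniformly small in $L_2$. Along a subsequence, their covariance operators thus converge in trace norm. Lyapunov's theorem, applied to finite-dimensional projections, then gives

$$(\zeta_n,g_n^0,\xi_n)\xrightarrow{d}(\zeta,g^0,\xi),$$

where the limit is centered Gaussian. Also, $v_n(x)\to v(x)=\mathrm{Var}(\zeta+\langle x,g^0\rangle)$ uniformly on bounded subsets of $\mathcal N(K^*)$.

The covariances between $\xi_n$ and $(\zeta_n,g_n^0)$ have the form $\mathbb E[Uh_nfW_\psi]$, with $f=\beta_n$ or $f=W_{\psi'}$. Conditioning on $W$ bounds them by

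$$(\|K_Uh_n\|_2+\|\delta_nh_n\|_2)\,\|fW_\psi\|_2,$$

where $K_U$ refers to the limiting model. This tends to zero by Step 1 and compactness. Hence $\xi$ is independent of $(\zeta,g^0)$.

We next show that $v(\xi)>0$ almost surely. We have $v_n(x)\ge c\|\beta_n+W_x\|_2^2$. If $v(x)=v(x')=0$, then $W_{x-x'}=0$, so $v$ has at most one zero. If $\xi$ is not identically zero, it has no atoms, and the claim follows. If $\xi=0$, Assumption 2 gives $\|h_n\|_2\to0$. Then $\|\beta_n\|_2\to1$ and $v(0)\ge c$.

It follows that $\sqrt n\,\widehat{\mathrm{se}}/s\xrightarrow{d}v(\xi)^{1/2}>0$. The $t$-statistic converges in distribution to $(\zeta+\langle\xi,g^0\rangle)/v(\xi)^{1/2}$, which is standard normal given $\xi$.

Finally, $s^2\le C(\|b\|^2+\|a\|^2/n)$. By (A.1), this is $o(n)$ for fixed $\mu$ and $O(1)$ for $\mu\in\mathcal R(K^*)$. □

*Proof of Theorem 4.* The map $h\mapsto\mathbb E[hW]$ is Hilbert–Schmidt on the infinite-dimensional space $\mathcal L_Z$. We can therefore choose $a=a_n$ with $\|Z_a\|_2=1$ and $\|Ka\|\le1/n$. If completeness fails, choose it so that in addition $Z_a\to h$ in $L_2$, where $\|h\|_2=1$ and $\mathbb E[hW]=0$. Take $\mu_n=Ha_n$. Then $\sqrt ns\to1$ and $\|b\|=o(s)$.

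Let $\Sigma=\mathbb E[Z\otimes Z]$ and

$$R_n=\frac{\|\hat b\|}{\sqrt n\,\alpha},\qquad R_n'=\|\Sigma^{1/2}(\hat a-a)\| .$$

Neither depends on $\varphi$. By Lemma 1, $R_n=(\|\xi_n\|+o_p(1))/(n\alpha)=O_p(1)$. By Lemma 1 and (A.2),

$$R_n'\le(\mathbb E\|(nH)^{-1/2}Z\|^2)^{1/2}\,\sqrt n\|H^{1/2}(\hat a-a)\|=o_p(1).$$

We have the exact identity

$$\langle\hat\varphi-\varphi,\mu_n\rangle=n^{-1/2}\langle\hat b,\mathbb G_n(UW)\rangle-\alpha\langle\hat a,\varphi\rangle .$$

By consistency, $n\,\widehat{\mathrm{se}}^{\,2}\le\|\hat b\|^2(\mathbb E[U^2\|W\|^2]+o_p(1))$. For $\varphi=\mathbb E[\theta Z]$, coverage therefore implies

$$|\mathbb E[\theta Z_{a_n}]|\le R_n\{\|\mathbb G_n(UW)\|+C+o_p(1)\}+\|\theta\|_2R_n',\tag{A.7}$$

where $C$ does not depend on $\theta$.

If completeness fails, take $\theta=uh$ with $u>0$. The left side of (A.7) tends to $u$. The right side is a tight sequence not depending on $u$, plus $o_p(1)$. A large $u$ proves the claim.

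In the other two cases, $R_n=o_p(1)$ along a subsequence. There $R_n+R_n'=O_p(d_n)$ for some deterministic $d_n\to0$. The functionals $\theta\mapsto\mathbb E[\theta Z_{a_n}]/d_n$ have unbounded norms, so by the Banach–Steinhaus theorem they are unbounded at some $\theta$. For this $\theta$, the probability of (A.7) tends to zero along a further subsequence. □

*Proof of Theorem 5.* Write $\mu_j=\langle\mu_n,\phi_j\rangle$ and $\omega_n=\omega_n(\mu_n)$. By (2) and $\alpha\asymp1/n$,

$$\frac{s^2}n\asymp\sum_j\frac{\sigma_j^2\mu_j^2(\lambda_j^2/n+1/n^2)}{(\alpha+\lambda_j^2)^2}\asymp\omega_n^2 .$$

Part (i) now follows from Theorem 3.

For (ii), suppose that the length is $o_p(\omega_n)$. Then it is $o_p(d_n\omega_n)$ for some $d_n\to0$. Define

$$\phi=\frac{d_n}{\omega_n}\sum_j\frac{\sigma_j^2\mu_j}{1+n\lambda_j^2}\,\phi_j .$$

It satisfies

$$\langle\phi,\mu_n\rangle=d_n\omega_n,\qquad\sum_j\sigma_j^{-2}(1+n\lambda_j^2)\langle\phi,\phi_j\rangle^2=d_n^2 .$$

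By (2) and Cauchy–Schwarz, for all $\phi'$ and $\psi$,

$$|\langle\phi,\phi'\rangle|\le Cd_n\|Z_{\phi'}\|_2,\qquad|\langle K\phi,\psi\rangle|\le Cd_nn^{-1/2}\|W_\psi\|_2 .$$

The first bound gives $\phi=\mathbb E[\vartheta_nZ]$ with $\|\vartheta_n\|_2\le Cd_n$. The second shows that the projection $\pi_n$ of $Z_\phi$ on $\mathcal L_W$ has $\|\pi_n\|_2\le Cd_n/\sqrt n$.

Consider the model with structural function $\varphi+\phi$ and error $U+\pi_n-Z_\phi$. This is a local sequence. In case (b), that follows from the equivalence of norms. In the model of Section 4, it follows from $\pi_n=\mathbb E[\phi(X)|V]$ and $\|\phi\|_\infty\to0$.

The new outcome is $Y+\pi_n$. The Kullback–Leibler divergence between the two samples is therefore at most $Cn\|\pi_n\|_2^2\to0$. So, in the original model, the interval contains two points at distance $d_n\omega_n$ with probability at least $1-2\gamma-o(1)$. This is a contradiction. □

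*Proof of Theorem 6.* The model has three properties that we use repeatedly.

- The feature maps are Hölder continuous, so the supports of $Z$ and $W$ are compact with polynomial covering numbers.
- By Sobolev embedding and interpolation, $\|Z_\phi\|_\infty\le C\|\phi\|^\kappa\|Z_\phi\|_2^{1-\kappa}$ for some $\kappa<1$, and likewise for $W_\psi$.
- By the bounds on the density, $\mathbb E[W_\psi^2|Z]\ge c\,\mathbb EW_\psi^2$.

Since $\mathcal N(K^*)\ne\{0\}$, the third property gives Assumption 2. Convolution with $k_1$ maps $L_2$ onto $H^{2t}$, and $K_U$ has a bounded kernel, so Assumption 4 holds. Sobolev functions are dense in $L_2$, so Assumption 3 is Assumption 5(iv). Part (i) follows from case (a) of Theorem 3.

We turn to (ii). Appendix B lists the Gaussian results (G1)–(G3) used below.

**Step 1: normalization.** Put $\hat\varphi^0=\hat\varphi-\varphi$ and $\varepsilon^0=1$. Let $\mathcal T_n$ be a $1/n$-net of $\{\mu_x\}$ with at most $n^C$ points. Let $\mathbb G$ be the isonormal Gaussian process on the $L_2$ space of one observation and its multipliers. With maxima over $\mu\in\mathcal T_n$, define

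$$S=\mathbb E\max_\mu|\mathbb G(W_{b_\mu})|+n^{-1/2}\,\mathbb E\max_\mu|\mathbb G(Z_{a_\mu})|,\qquad\beta_\mu=\frac{W_{b_\mu}}S,\qquad h_\mu=\frac{Z_{a_\mu}}{\sqrt nS}.$$

Then $c\max_\mu s_n(\mu)\le S\le C\sqrt{\log n}\max_\mu s_n(\mu)$. By Step 3 of the proof of Theorem 3, $S\ge c$. We also have $\|b_\mu\|\le C\sqrt n$ and $\|a_\mu\|\le Cn$. Hence every $f$ in the class $\mathcal C=\{\beta_\mu,h_\mu\}$ satisfies

$$\|f\|_2\le C,\qquad\|f\|_\infty\le Cn^{\kappa/2}.$$

Step 1 of that proof shows that $h_{\mu_n}\to0$ weakly for every choice of $\mu_n\in\mathcal T_n$.

All the $\hat\varphi^l$ have $\mathcal E$-norm $O_p(1)$. For $l\ge1$ this follows from $\|\hat H^{-1}\hat K^*\|\le\alpha^{-1/2}$. Restricting the suprema to $\mathcal T_n$ thus costs $O_p(1/n)=o_p(S/\sqrt n)$.

**Step 2: a uniform version of (A.3).** Let $\gamma_i$ be independent standard normal variables. By Bernstein's inequality,

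$$\mathbb E\max_{f,f'\in\mathcal C}|(\mathbb E_n-\mathbb E)ff'|\le Cn^{-c}.$$

Applying (G1) conditionally on the data gives $\mathbb E\max_{f\in\mathcal C}|n^{-1/2}\sum_i\gamma_if_i|\le C$.

Let $\mathbb H$ be an independent isonormal process on the Hilbert space containing $T$, so that $\|y\|=\sqrt{\pi/2}\,\mathbb E|\mathbb H(y)|$. For any bounded operator $A$ on that space, symmetrization, Jensen's inequality, and the contraction principle give

$$\mathbb E\max_f\|A\mathbb G_n(fT)\|\le C\,\mathbb E\max_f\Big|\frac1{\sqrt n}\sum_i\gamma_if_i\,\mathbb H(AT_i)\Big|\le C\,\mathbb E\sup_{y\in\operatorname{supp}T}|\mathbb H(Ay)|.\tag{A.8}$$

By Dudley's bound, the right side is finite for $A=I$, and it tends to zero when $A\to0$ strongly. So (A.3) holds uniformly over $\mathcal C$, also with $\varepsilon^lf$ in place of $f$. Since $U$ is bounded, the same argument gives $\max_f|\mathbb G_n(\varepsilon^lUf)|=O_p(1)$.

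The error bounds in Lemma 1 and Theorem 2 depend on $\mu$ only through (A.3). They therefore hold uniformly over $\mathcal T_n$, with $S$ in place of $s$. Define

$$\zeta_\mu^l=\mathbb G_n(\varepsilon^lU\beta_\mu),\qquad g^l=\mathbb G_n(\varepsilon^lUW^0),\qquad\xi_\mu=\mathbb G_n(h_\mu W^0).$$

We claim that

$$\frac{\sqrt n}S\|\hat\varphi^l\|_\infty=\max_\mu|\zeta^l_\mu+\langle\xi_\mu,g^l\rangle|+o_p(1),\qquad l=0,\dots,M.\tag{A.9}$$

For $l=0$, this follows from (A.5). For $l\ge1$, apply Lemma 1 to

$$\sqrt n\langle\hat\varphi^l,\mu\rangle=\big\langle\hat b_\mu,\ \mathbb G_n(\varepsilon^lUW)-\mathbb G_n(\varepsilon^lW\otimes Z)\hat\varphi^0\big\rangle .$$

The part containing $\hat\varphi^0$ is at most $S\|\hat\varphi^0\|\{\|\mathbb G_n(\varepsilon^l\beta_\mu Z)\|+O_p(1)\}=o_p(S)$, uniformly in $\mu$.

The vector in (A.9) is tight. Pass to a subsequence along which it converges in distribution to $\mathcal D=(\mathcal D_0,\dots,\mathcal D_M)$, and along which $\mathbb E\max_\mu|\mathbb G(h_\mu)|\to w\in[0,1]$.

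**Step 3: Gaussian approximation.** Let $W_j$ be the coordinates of $W^0$ in an orthonormal basis of $\mathcal N(K^*)$, and keep at most the first $N$. By (A.8), this changes (A.9) by an amount that is small in probability for large $N$, uniformly in $n$. After a diagonal extraction, the truncated vectors have limits $\mathcal D^N$, and $\mathcal D^N\xrightarrow{d}\mathcal D$ as $N\to\infty$.

We claim that $\mathcal D^N$ is unchanged when $\mathbb G_n$ is replaced by $\mathbb G$. Round each coordinate of each $g^l$ to the nearest point of a finite grid. Inside the absolute value, add $\epsilon\,\mathbb G_n(\varepsilon')$, where $\varepsilon'$ is a new random sign. Make the same changes in the Gaussian version. In both versions, $g^l$ and $\max_\mu\|\xi_\mu\|$ are tight, by (A.8) and (G1). So the changes are arbitrarily small in probability if the grid is wide and fine and $\epsilon$ is small.

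After these changes, an event bounding all $M+1$ maxima is a disjoint union of a fixed number of rectangles. The coordinates are the $g_j^l$ and the variables

$$\zeta_\mu^l+\langle\xi_\mu,y\rangle+\epsilon\,\mathbb G_n(\varepsilon'),\qquad y\text{ in the grid}.$$

There are at most $n^C$ coordinates. Each is a normalized sum of centered i.i.d. variables bounded by $Cn^{\kappa/2}$, with variance bounded above and away from zero. Since $\kappa<1$, (G3) proves the claim.

**Step 4: exchangeability.** We now work with the Gaussian version. Let $\Pi$ be the orthogonal projection on $\{Uf:f\in\mathcal L_W\}$. This subspace is closed, because $\|Uf\|_2\asymp\|f\|_2$. Since

$$|\mathbb E[hW_jUf]|\le C\|K_Uh\|_2\|f\|_2,$$

the operator $B_j:h\mapsto\Pi(hW_j)$ is compact.

Split $B_j$ into an operator of finite rank and one of norm at most $\epsilon$. The first contributes $o(1)$ to $\mathbb E\max_\mu|\mathbb G(B_jh_\mu)|$, by the weak convergence in Step 1. The second contributes at most $\epsilon$, by (G1). Up to a uniform $o_p(1)$, we may therefore replace the coordinates of $\xi_\mu$ by $\mathbb G(h_\mu W_j-B_jh_\mu)$.

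These variables are independent of the processes $(\zeta^l,g^l)$, $l=0,\dots,M$, which are i.i.d. Hence $\mathcal D^N$ is exchangeable, and so is $\mathcal D$.

**Step 5: no atom at zero.** In the Gaussian version, $\xi$ is exactly independent of $(\zeta^1,g^1)$.

Suppose that $w>0$. Condition on $\zeta^1$ and on the truncated vector $g^1=y$. Then $\langle\xi_\mu,y\rangle=\mathbb G(h_\mu W_y)$. By the third property and (G1), its expected maximal modulus is at least $cw\|W_y\|_2$ for large $n$. By (G2), the maximum in (A.9) is below $u$ with conditional probability at most $1\wedge Cu/(w\|W_y\|_2)$. Let $n\to\infty$, then $N\to\infty$, then $u\to0$. The untruncated $g^1$ is almost surely nonzero, so $\Pr(\mathcal D_1=0)=0$.

If $w=0$, then $\max_\mu\|\xi_\mu\|\xrightarrow{p}0$ for each $N$, while $\mathbb E\max_\mu|\zeta^1_\mu|\ge c$ by (G1). Then (G2) gives the same conclusion.

**Step 6: conclusion.** Let $\mathcal D_{(m)}>0$ be the $m$-th smallest of $\mathcal D_1,\dots,\mathcal D_M$. By the portmanteau theorem and exchangeability,

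$$\limsup\Pr\big(\|\hat\varphi^0\|_\infty>(1+\delta)D_{(m)}\big)\le\Pr(\mathcal D_0>\mathcal D_{(m)})\le1-\frac m{M+1},$$

$$\limsup\Pr\big(\|\hat\varphi^0\|_\infty\le(1-\delta)D_{(m)}\big)\le\Pr(\mathcal D_0<\mathcal D_{(m)})\le\frac m{M+1}.$$

Every subsequence has a further subsequence of this kind, so the bounds hold for the whole sequence. Finally, $D_{(m)}=O_p(S/\sqrt n)$. Since $\mathcal D_0>0$ and $\|\hat\varphi^0\|_\infty\le C\|\hat\varphi^0\|\xrightarrow{p}0$, we also have $S/\sqrt n\to0$. □

## Appendix B: Gaussian inequalities

Let $\mathbf x$ and $\mathbf x'$ be centered Gaussian vectors in $\mathbf R^d$, with $d\ge3$. Write $\Delta_{ij}=\mathbb E(\mathbf x_i-\mathbf x_j)^2$, and define $\Delta'_{ij}$ in the same way.

**(G1)** (Sudakov–Fernique inequality; Chatterjee, 2005.) If $\Delta_{ij}\le\Delta_{ij}'$ for all $i,j$, then $\mathbb E\max_i\mathbf x_i\le\mathbb E\max_i\mathbf x_i'$. In general, the two expectations differ by at most $(\max_{i,j}|\Delta_{ij}-\Delta'_{ij}|\log d)^{1/2}$. For maximal moduli, we apply this to $(\mathbf x,-\mathbf x)$.

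**(G2)** (Anderson, 1955; Latała, 1999.) If $\mathbf x$ is not identically zero, then for all $y\in\mathbf R^d$ and $u>0$,

$$\Pr\big(\max_i|y_i+\mathbf x_i|\le u\,\mathbb E\max_i|\mathbf x_i|\big)\le Cu,$$

where $C$ is universal.

**(G3)** (Chernozhukov, Chetverikov, and Kato, 2017, Proposition 2.1.) Consider $n$ centered i.i.d. vectors in $\mathbf R^d$ with the covariance of $\mathbf x$. Suppose that their coordinates are bounded by $B\ge1$ and have variances in $[c_1,c_2]$, where $c_1>0$. The probabilities that their normalized sum and $\mathbf x$ fall in any rectangle differ by at most

$$C(c_1,c_2)\{B^2\log^7(dn)/n\}^{1/6}.$$

For symmetrization, the contraction principle, and the inequalities of Bernstein and Dudley, see Giné and Nickl (2016).

## References

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6, 1955.

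A. Babii. Honest confidence sets in nonparametric IV regression and other ill-posed models. *Econometric Theory*, 36, 2020.

A. Babii and J.-P. Florens. Is completeness necessary? Penalized estimation in non identified linear models. Working paper, June 2017. Later versions: arXiv:1709.03473.

A. Bennett, N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara. Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793, 2023.

M. Carrasco, J.-P. Florens, and E. Renault. Linear inverse problems in structural econometrics. In *Handbook of Econometrics*, volume 6B, 2007.

S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.

X. Chen and T. Christensen. Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. *Quantitative Economics*, 9, 2018.

X. Chen, T. Christensen, and S. Kankanala. Adaptive estimation and uniform confidence bands for nonparametric structural functions and elasticities. *Review of Economic Studies*, 92, 2025.

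X. Chen and D. Pouzo. Sieve Wald and QLR inferences on semi/nonparametric conditional moment models. *Econometrica*, 83, 2015.

V. Chernozhukov, D. Chetverikov, and K. Kato. Central limit theorems and bootstrap in high dimensions. *Annals of Probability*, 45, 2017.

D. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.

J.-P. Florens and S. Van Bellegem. Instrumental variable estimation in functional linear models. *Journal of Econometrics*, 186, 2015.

E. Giné and R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press, 2016.

S. Han, S. Lane, and S. Sokullu. Weak identification in nonparametric instrumental variables models. arXiv:2612.39251, 2026.

B. Knapik, A. van der Vaart, and H. van Zanten. Bayesian inverse problems with Gaussian priors. *Annals of Statistics*, 39, 2011.

R. Latała. On the equivalence between geometric and arithmetic means for log-concave measures. In *Convex Geometric Analysis*, MSRI Publications 34, 1999.

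P. C. B. Phillips. Partially identified econometric models. *Econometric Theory*, 5, 1989.

A. Santos. Inference in nonparametric instrumental variables with partial identification. *Econometrica*, 80, 2012.

W.-K. Seo. Identification-robust testing in endogenous functional linear regression with weak or irrelevant auxiliary variables. arXiv:2605.29972, 2026.

Z. Shen, N. Kallus, D. Meunier, H. Zenati, A. Gretton, and A. Bibaut. Nonparametric instrumental variable analysis without structural equations. arXiv:2604.24660, 2026.

D. Staiger and J. Stock. Instrumental variables regression with weak instruments. *Econometrica*, 65, 1997.

J. Tan and V. Syrgkanis. Adaptive estimation and inference in conditional moment models via the discrepancy principle. arXiv:2603.01337, 2026.

R. Zhang, M. Imaizumi, B. Schölkopf, and K. Muandet. Instrumental variable regression via kernel maximum moment loss. *Journal of Causal Inference*, 11, 2023.
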